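\documentclass{article}
\usepackage{amsmath,amssymb}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{definition}{Definition}[section]
\newcommand{\R}{\mathbb R}
\newcommand{\F}{\mathcal F}
\newcommand{\cP}{\mathcal P}
\newcommand{\cH}{\mathcal H}
\newcommand{\bE}{\mathbf E}
\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}
\newcommand{\pf}{\noindent{\sc Proof.} }
\newcommand{\epr}{\hfill$\blacksquare$\par\medskip}

\begin{document}
\title{\bf Uniform domination of kernel oracles\\ in density estimation}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We ask whether one estimator of a density on $\R^d$ can have a smaller mean integrated squared error than the kernel estimator with the best bandwidth, whatever the density. We show that it can if $d\ge3$. For a kernel of order $s\ge2$ in a class containing the Gaussian and Pinsker kernels, we construct an aggregate whose risk is below that of the kernel estimator $\hat p_H$ by at least $c\,n^{-2s/(2s+d-2)}E\|\hat p_H\|^2$. This holds simultaneously for all square integrable densities and all bandwidth matrices $H$ with singular values between $n^{-\log n}$ and $n^{\log n}$, as soon as $n$ exceeds a number that depends only on the kernel. We prove that the order of the gain is optimal, and that for $d=1$ no estimator dominates the kernel oracle.
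\end{abstract}

\section{Introduction}

Let $X_1,\dots,X_n$ be independent observations with an unknown density $p$ in the set $\cP$ of all square integrable probability densities on $\R^d$. The risk of an estimator $\hat p$ is
$$
R_n(\hat p,p)=E\|\hat p-p\|^2,
$$
where $\|\cdot\|$ is the norm of $L_2(\R^d)$. For a kernel $K$ and an invertible $d\times d$ matrix $H$, set
$$
\hat p_H(x)=\frac1{n|\det H|}\sum_{i=1}^nK\big(H^{-1}(x-X_i)\big),\qquad a_n(H,p)=E\|\hat p_H\|^2 .
$$
We write $\hat p_h$ when $H=hI$. The \emph{kernel oracle} uses the bandwidth that minimizes $R_n(\hat p_H,p)$. It depends on $p$, and it is the usual benchmark for data-driven smoothing. Let $\cH_n$ be the set of matrices with all singular values in $[n^{-\log n},n^{\log n}]$. We consider the following problem.

\medskip\noindent{\bf Problem (D): domination of the kernel oracle.} Find an estimator $\tilde p_n$ such that
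\begin{equation}\label{D}
R_n(\tilde p_n,p)<R_n(\hat p_H,p)\qquad\text{for all }p\in\cP\text{ and all }H\in\cH_n .
\end{equation}

The theory of bandwidth choice has aimed at coming close to the oracle. Stone (1984) proved that cross-validation is asymptotically as good as the best bandwidth for bounded densities with bounded marginals. Rigollet and Tsybakov (2007) used linear and convex aggregation to obtain, for bounded $p$,
\begin{equation}\label{RT}
R_n(\tilde p_n,p)\le\Big(1+\frac C{\log n}\Big)\inf_{h>0}R_n(\hat p_h,p)+\frac{C(\log n)^3}n .
\end{equation}
Further oracle inequalities are due to Rigollet (2006), Goldenshluger and Lepski (2011), Lerasle, Magalh\~aes and Reynaud-Bouret (2016) and Lacour, Massart and Rivoirard (2017). In all of them the leading constant exceeds one and the remainder is positive. Yet the stated purpose of aggregation in Rigollet and Tsybakov (2007) is to improve on the initial estimators, and in their simulations the aggregates sometimes do better than the best bandwidth of the grid. Problem (D) asks whether this can be guaranteed.

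Improvements are known under assumptions on $p$. If $p$ is smoother than the kernel can exploit, one gains by using a kernel of higher order or a variable bandwidth [Abramson (1982)]. See also Chernova, Lavancier and Rochet (2018) on averages of kernel estimators, and Maillard (2020) on aggregated hold-out for series estimators. Without assumptions on $p$, one can improve a \emph{given} kernel estimator if it takes negative values [Glad, Hjort and Ushakov (2003)], or if the Fourier transform of $K$ leaves $[0,1]$ [Cline (1988)]. Cline showed that all other kernels are admissible among kernel estimators. None of these results yields \eqref{D}, where a single estimator has to beat every bandwidth at every density.

We solve Problem (D) for $d\ge3$. Let $K$ be a kernel of order $s\ge2$ satisfying Assumption (K) of Section~\ref{s3}, for example the Gaussian kernel ($s=2$) or Pinsker's kernel with parameter $s$. We construct an aggregate such that, for $n\ge n_0(K)$,
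\begin{equation}\label{main}
R_n(\tilde p_n,p)\le R_n(\hat p_H,p)-c\,\psi_n\,a_n(H,p),\qquad \psi_n=n^{-\frac{2s}{2s+d-2}},
\end{equation}
for all $p\in\cP$ and $H\in\cH_n$. Neither $c>0$ nor $n_0$ depends on $p$, which may be unbounded and arbitrarily rough. Thus in \eqref{RT} the leading constant can be taken equal to one and the remainder \emph{negative}. We also show that $\psi_n$ is the largest possible order of the gain, and that for $d=1$ every estimator loses at least $c\|p\|^2/n$ to the oracle at some smooth density. As in the problem of Stein (1956), the answer depends on the dimension, and three dimensions suffice whatever the order of the kernel.

The role of the dimension can be seen from an informal calculation for a smooth density of unit scale. Not knowing the bandwidth $h$ costs about $1/n$. Removing the bias of $\hat p_h$ at the lowest frequencies gains about $h^{2s}$. There is a second source of gain: the variance of the noise is proportional to $p$, and convolution is not self-adjoint in $L_2(p)$. An antisymmetric correction recovers a fraction $h^2$ of the variance $1/(nh^d)$. The total gain $h^{2s}+h^{2-d}/n$ is much larger than $1/n$ for all $h$ exactly when $d>2$, and its minimum is then of order $\psi_n$. Our main task is to prove such a bound for arbitrary densities.

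The link between admissibility and symmetry of linear estimators goes back to Cohen (1966). For Poisson data see Brown and Farrell (1985), and Dytso, Fau\ss{} and Poor (2020), who show that a linear posterior mean must be diagonal. To combine the corrected estimators we use $Q$-aggregation [Rigollet (2012), Dai, Rigollet and Zhang (2012)]. Our analysis of it follows that of Bellec (2018) for affine estimators in Gaussian regression; Bellec (2017) treats fixed functions in the density model.

We do not settle the case $d=2$, and we do not cover kernels whose Fourier transform decays polynomially. The procedure is explicit, but we make no attempt to obtain a practical value of $n_0$.

Section~\ref{s2} gives an oracle inequality with leading constant one that needs no bound on $p$. Section~\ref{s3} introduces the corrections and bounds their gain from below. Inequality \eqref{main} is deduced in Section~\ref{s4}, and Section~\ref{s5} contains the lower bounds. We write $\la\cdot,\cdot\ra$ for the scalar product of $L_2(\R^d)$ and for the integral of a function against a measure. We set $\F[g](t)=\int e^{it^Tx}g(x)dx$ and $\varphi=\F[p]$. The \emph{spectrum} of $g$ is the support of $\F[g]$. The positive constants $c,C$ may change from line to line and never depend on $n$, $p$ or $H$. Except in Corollary~\ref{cstone}, ``$n$ large'' means $n\ge n_0$ with $n_0$ independent of $p$ and $H$.

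\section{Oracle inequality for affine aggregates}\label{s2}

Put $m=\lfloor n/2\rfloor$, $\ell=n-m$ and $\tau=\ell/n$. Let $P'$ and $P''$ be the empirical measures of the first $m$ and of the last $\ell$ observations, so that the empirical measure of the sample is $P_n=(1-\tau)P'+\tau P''$. We denote by $E''$ the expectation given the first subsample. The split discards no data, because the estimators that we aggregate use both subsamples.

For a bounded symmetric set $S\subset\R^d$, let $\Pi_S$ be the operator that multiplies the Fourier transform by the indicator of $S$. It maps finite measures to continuous functions in $L_2(\R^d)$. Fix a constant $C_0$.

\begin{definition}
An estimator $f$ is {\bf affine with band $S$} if $f=f^0+AP''$, where the function $f^0=\Pi_Sf^0\in L_2(\R^d)$ and the linear operator $A=\Pi_SA\Pi_S$ depend only on the first subsample, and $\|A\|_{\rm op}\le C_0$.
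\end{definition}
For such $f$ we estimate $\la f,p\ra$ by
$$
\Gamma(f)=\frac1\ell\sum_{i>m}(f^0+AP''_{-i})(X_i),
$$
where $P''_{-i}$ is the empirical measure of the second subsample without $X_i$.

Let $\lambda$ be the smallest power of two with $\lambda\ge(\log n)^2$, and let $x_n=(\log n)^3$. For $H\in\cH_n$, partition $\R^d$ into the cells $Q=\lambda^{-1}H(k+[0,1)^d)$, $k\in\mathbb Z^d$. Let $N_H$ be the largest number of points of the first subsample in one cell, and define
$$
S_H=\{t:|H^Tt|\le\lambda\},\quad V_H=\frac{\lambda^d}{|\det H|},\quad
L_H=V_H\max_Q\int_Qp,\quad \Delta_H=\frac{L_H}n+\frac{V_H}{n^2}.
$$
Let $f_1,\dots,f_M$ be affine estimators with bands $S_{H_1},\dots,S_{H_M}$, where the $H_j\in\cH_n$ are non-random. For a probability vector $\omega$ write $f_\omega=\sum_j\omega_jf_j$. The \emph{affine aggregate} is $\tilde p_n=f_{\hat\omega}$, where $\hat\omega$ minimizes
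\begin{equation}\label{crit}
\|f_\omega\|^2+\sum_{j=1}^M\omega_j\Big(\frac12\|f_j-f_\omega\|^2-2\Gamma(f_j)+\pi_j\Big),
\qquad \pi_j=\frac{x_n^3V_{H_j}(N_{H_j}+x_n)}{n^2}.
\end{equation}

\begin{theorem}\label{tagg}
Let $d\ge1$ and $\log M\le C_0(\log n)^2$. For $n$ large and all $p\in\cP$,
$$
R_n(\tilde p_n,p)\le\min_{1\le k\le M}\big\{R_n(f_k,p)+C(\log n)^{12}\Delta_{H_k}\big\}.
$$
\end{theorem}

The proof uses two lemmas. From now on $\theta$ is a fixed even Schwartz function with $0\le\F[\theta]\le1$, $\F[\theta](t)=1$ for $|t|\le1$ and $\F[\theta](t)=0$ for $|t|\ge2$.

\begin{lemma}\label{lloc}
If $g=\Pi_{S_H}g\in L_2(\R^d)$, then $\int g^2p\le CL_H\|g\|^2$. Moreover, $L_H\le C\int_{S_H}|\varphi|$.
\end{lemma}
\pf After a linear change of variables we may assume that $\lambda^{-1}H=I$. Then $g=\theta*g$, so $g^2\le C|\theta|*g^2$. Summing over the unit cells gives $|\theta|*p\le CL_H$, and the first claim follows. For the second, fix a nonnegative Schwartz function $\zeta$ with spectrum in the unit ball such that $\zeta\ge1$ on $[0,1]^d$. The mass of the cell $k+[0,1)^d$ is at most $\int\zeta(x-k)p(x)dx\le C\int_{|t|\le1}|\varphi|$. \epr

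We recall the exponential inequality of Gin\'e, Lata\l a and Zinn (2000), in the form of Theorem 3.4.8 of Gin\'e and Nickl (2016). Let $Y_1,\dots,Y_\ell$ be i.i.d., and let $u$ be bounded and symmetric with $Eu(y,Y_1)=0$ for all $y$. Let $\|u\|_{\rm op}$ be the norm of the integral operator with kernel $u$ on $L_2$ of the law of $Y_1$. Then, for $x>0$, with probability at least $1-3e^{-x}$,
\begin{equation}\label{glz}
\begin{split}
\sum_{i\ne j}u(Y_i,Y_j)\le C\Big(&\ell\sqrt{xEu^2(Y_1,Y_2)}+\ell x\|u\|_{\rm op}\\
&+\sqrt{\ell x^3\sup\nolimits_yEu^2(y,Y_1)}+x^2\|u\|_\infty\Big).
\end{split}
\end{equation}

\begin{lemma}\label{ldev}
Let $f$ be affine with a band $S$ of Lebesgue measure at most $V$. Assume that $\int g^2p\le L\|g\|^2$ whenever $g=\Pi_Sg$. Put
$$Z(f)=2\big(\Gamma(f)-\la f,p\ra\big)-\tfrac12\|f\|^2.$$
Then, given the first subsample, $Z(f)\le Cx^2(L/n+V/n^2)$ with probability at least $1-5e^{-x}$, for any $x\ge1$.
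\end{lemma}
\pf The random elements $\xi_i=\Pi_S(\delta_{X_i}-p)$, $i>m$, are i.i.d. and centered. They satisfy $\|\xi_i\|^2\le CV$ and $E\la g,\xi_i\ra^2\le L\|g\|^2$ for all $g\in L_2(\R^d)$. Let $\bar\xi$ be their mean and $\bar f=E''f$. Then $f=\bar f+A\bar\xi$ and
$$
\Gamma(f)-\la f,p\ra=\la\bar f,\bar\xi\ra+\frac1{\ell(\ell-1)}\sum_{i\ne j}\la A\xi_j,\xi_i\ra .
$$
With $A_1=\frac{2\ell}{\ell-1}I-\frac12A^*$ we obtain
$$
Z(f)=\Big(\la2\bar f-A^*\bar f,\bar\xi\ra-\frac12\|\bar f\|^2\Big)
+\frac1{\ell^2}\sum_{i\ne j}\la A_1A\xi_j,\xi_i\ra-\frac1{2\ell^2}\sum_i\|A\xi_i\|^2 .
$$
Write $\Delta=L/n+V/n^2$ and $W=E''\|A\xi_n\|^2$. By Bernstein's inequality, outside an event of probability $2e^{-x}$, the first term is at most
$$
C\|\bar f\|\big(\sqrt{xL/\ell}+x\sqrt V/\ell\big)-\tfrac12\|\bar f\|^2\le Cx^2\Delta,
$$
and the last term is at most $-W/(4\ell)+CxV/\ell^2$. The symmetrized kernel $u$ of the middle sum satisfies
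$$
E''u^2\le CLW,\quad\|u\|_{\rm op}\le CL,\quad\sup_yE''u^2(y,X_n)\le CLV,\quad\|u\|_\infty\le CV .
$$
The second bound holds because $\|E[\alpha(X_n)\xi_n]\|^2\le L\,E\alpha^2(X_n)$ for any function $\alpha$. By \eqref{glz}, outside an event of probability $3e^{-x}$ the middle term is at most $W/(4\ell)+Cx^2\Delta$. It remains to add the three bounds. \epr

\noindent{\sc Proof of Theorem \ref{tagg}.} Fix $k$ and write $\Delta_j=\Delta_{H_j}$. We have
$$\sum_j\omega_j\|f_j-f_\omega\|^2=\sum_j\omega_j\|f_j-f_k\|^2-\|f_\omega-f_k\|^2 .$$
Hence the criterion \eqref{crit} is $\frac12\|f_\omega\|^2$ plus an affine function of $\omega$. Its value at the $k$th vertex therefore exceeds its minimum by at least $\frac12\|f_k-\tilde p_n\|^2$. After rearranging, this gives
\begin{equation}\label{basic}
\|\tilde p_n-p\|^2\le\|f_k-p\|^2+\pi_k+\max_j\big\{Z(f_j-f_k)-\pi_j\big\}.
\end{equation}
A function with spectrum in $S_{H_j}\cup S_{H_k}$ is an orthogonal sum of two functions with spectra in $S_{H_j}$ and $S_{H_k}$. By Lemma~\ref{lloc}, we may apply Lemma~\ref{ldev} to $f_j-f_k$ with $L=C(L_{H_j}+L_{H_k})$, $V=C(V_{H_j}+V_{H_k})$ and $2C_0$ in place of $C_0$. Integrating the tail, we get for some constant $C_1$
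$$
E\big(Z(f_j-f_k)-C_1x_n^2(\Delta_j+\Delta_k)\big)_+\le Cx_ne^{-x_n}(\Delta_j+\Delta_k).
$$

Now consider the penalties. Let $q_H=L_H/V_H$ be the largest mass of a cell. Chernoff's bound for this one cell gives $mq_H\le8(N_H+x_n)$ with probability at least $1-e^{-x_n}$. Thus, for $n$ large, $\pi_j\ge C_1x_n^2\Delta_j$ with the same probability. In the other direction,
$$
Ee^{N_H}\le1+\sum_Q\big(e^{2m\int_Qp}-1\big)\le1+2me^{2mq_H}.
$$
So $EN_H\le2mq_H+\log(1+2m)$ and $E\pi_k\le Cx_n^4\Delta_k$. Taking expectations in \eqref{basic}, we find
$$
R_n(\tilde p_n,p)\le R_n(f_k,p)+Cx_n^4\Delta_k+CMx_n^2e^{-x_n}\max_j\Delta_j .
$$
Since $V_H/n^2\le\Delta_H\le2V_H/n$, both $M$ and $\max_j\Delta_j/\Delta_k$ are at most $e^{C(\log n)^2}$. The last term is therefore at most $\Delta_k$ for $n$ large. \epr

\section{Corrections of a kernel estimator}\label{s3}

Let $\kappa=\F[K]$ and $s\ge2$. The following condition is in force in the rest of the paper.

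\medskip\noindent{\bf Assumption (K).} {\it The function $\kappa$ is even and Lipschitz, takes values in $[0,1]$, is nonincreasing along rays from the origin, and $\kappa(0)=1$. Near the origin it coincides with the Fourier transform of an integrable function. For almost all $t$,}
$$
1-\kappa(t)\ge c\min(1,|t|^s),\qquad\kappa(t)\le Ce^{-c|t|},\qquad|\nabla\kappa(t)|\le C|t|^{s-1}e^{-c|t|}.
$$

Note that also $1-\kappa(t)\le C|t|^s$. Examples are the Gaussian kernel, its versions of order $s=2k$ given by $\kappa(t)=e^{-|t|^2/2}\sum_{j<k}(|t|^2/2)^j/j!$, and Pinsker's kernel, $\kappa(t)=(1-|t|^s)_+$.

In this section $H=I$. We use the same letter for a function and for the operator of convolution with it, and we write $\Pi_r=\Pi_{\{|t|\le r\}}$. Put
\begin{equation}\label{a}
a=a_n(I,p)=\Big(1-\frac1n\Big)\|Kp\|^2+\frac{\|K\|^2}n,\qquad L=L_I+\frac1n .
\end{equation}
Then $c/n\le a\le C$. By Plancherel's formula, the estimator with Fourier transform $\mu\F[P_n]$, for a real even function $\mu$, has risk
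\begin{equation}\label{mise}
(2\pi)^{-d}\int\Big((1-\mu)^2|\varphi|^2+\frac1n\mu^2(1-|\varphi|^2)\Big).
\end{equation}
We start from the truncated kernel estimator $f=\Pi_\lambda KP_n$ and build a short list of corrections of it.

Fix a real even Schwartz function $B$ with compact spectrum such that $\int zz^TK(z)B(z)dz=2I$. It exists because the tempered distributions $z_iz_jK$, $i\le j$, are even and linearly independent, and functions with compact spectrum are dense in the Schwartz space. Define
$$
Jg(y)=\int K(z)B(z)\big(g(y)-g(y+z)\big)dz .
$$
This is a self-adjoint convolution operator with Fourier multiplier $|t|^2+O(|t|^4)$. Fix a power of two $r_1\le1$ so small that, for $|t|\le4r_1$, this multiplier lies in $[|t|^2/2,2|t|^2]$, $\kappa(t)\ge1/2$, and $\kappa$ agrees with the Fourier transform of an integrable function.

Let $\mathcal D$ be the set of powers of two in $[n^{-2},n]$. Set $\theta_r=r^d\theta(r\,\cdot)$ and $\chi(x)=\max(-1,\min(x,1))$. For $r,\sigma\in\mathcal D$ with $r\le r_1$, define
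$$
k_r=r^{-2}\theta_r*JK,\qquad u=k_r*P',\qquad\phi=\theta_r*\chi(u/\sigma),\qquad w=(I-\tau K)\phi,
$$
and let $\Omega$ be the integral operator with the antisymmetric kernel
$$
\Omega(x,y)=r^{-1}\big(w(x)-w(y)\big)B(x-y).
$$
All these objects depend only on the first subsample. Since $|\chi|\le1$, the choice of $r_1$ gives $\|\nabla w\|_\infty\le Cr$. Also $\|\nabla w\|\le Cr\|\chi(u/\sigma)\|$. Hence the operator and Hilbert--Schmidt norms of $\Omega$ satisfy
\begin{equation}\label{Om}
\|\Omega\|_{\rm op}\le C,\qquad\|\Omega\|_{\rm HS}\le C\|\chi(u/\sigma)\| .
\end{equation}
As $w$ and $B$ have bounded spectra, $\Omega=\Pi_{r_0}\Omega\Pi_{r_0}$ for a fixed power of two $r_0\ge2$. We take $n$ so large that $r_0\le\lambda$. Finally, put
$$
\Psi=\frac1{nr}J\phi-\Omega(P''-f).
$$
The list $\mathcal C$ consists of $f$ and of the estimators
\begin{align}
&f+\Pi_r(P_n-f),&&r\le\lambda,\label{c1}\\
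&f+\varepsilon\,\Omega^*\Omega(P''-f),&&r\le r_1,\ \varepsilon\le1,\label{c2}\\
&f-\varepsilon\Psi,&&r\le r_1,\ \varepsilon\le1,\label{c3}
\end{align}
where $r,\sigma,\varepsilon$ run over $\mathcal D$. These are $O((\log n)^3)$ affine estimators with band $S_I$, for a suitable constant $C_0$. The best gain in the list, multiplied by $n$, is
$$
\gamma=n\max_{f'\in\mathcal C}\big(R_n(f,p)-R_n(f',p)\big)\ge0 .
$$

\begin{theorem}\label{tgain}
Let $d\ge3$. There is $\delta>0$ such that, for $n$ large and all $p\in\cP$,
$$
\gamma/n\ge c\,\psi_na\qquad\text{and}\qquad L\le Cn^{-\delta}\gamma .
$$
\end{theorem}

The second inequality will show that the gain always exceeds the price of aggregation. The proof rests on the next identity. Its main term is nonnegative and does not involve $p$.

\begin{lemma}\label{lid}
For all $p\in\cP$,
$$
n\,E''\la f-p,\Psi\ra=(1-\tau)\,r\int u\,\chi(u/\sigma)+\la Kp-p,\Omega p\ra .
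$$
\end{lemma}
\pf Let $\xi=P''-p$ and $b=E''f-p$, so that $f-p=b+\tau\Pi_\lambda K\xi$. The projection $\Pi_\lambda$ can be omitted in scalar products with $J\phi$ or with the range of $\Omega$. We have $P''-f=\xi-(f-p)$, and $\la g,\Omega g\ra=0$ for every $g$. Therefore
$$
E''\la f-p,\Omega(P''-f)\ra=\tau E''\la K\xi,\Omega\xi\ra
=\frac1n\Big(\int\la K\delta_y,\Omega\delta_y\ra p(y)dy-\la Kp,\Omega p\ra\Big).
$$
By the definitions of $\Omega$ and $J$, $\la K\delta_y,\Omega\delta_y\ra=-r^{-1}Jw(y)$. So the integral equals $-r^{-1}\la p,Jw\ra$. On the other hand,
$$
\la b,J\phi\ra=(1-\tau)\la KP',J\phi\ra-\la(I-\tau K)p,J\phi\ra
=(1-\tau)r^2\int u\,\chi(u/\sigma)-\la p,Jw\ra .
$$
The terms $\la p,Jw\ra$ cancel in $E''\la f-p,\Psi\ra$. It remains to use $\la p,\Omega p\ra=0$. \epr

Comparing $f$ with \eqref{c1} by means of \eqref{mise}, we get for $r\in\mathcal D$, $r\le\lambda$,
\begin{equation}\label{lin}
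\int_{|t|\le r}(1-\kappa)^2|\varphi|^2\le\frac Cn\big(\gamma+r^d\min(1,r^s)\big).
\end{equation}
The other two corrections yield the following bound.

\begin{lemma}\label{lkey}
Let $\gamma\le1$, and let $r,\sigma\in\mathcal D$ with $r\le r_1$. Put
$$
\mathcal I=E\int u\,\chi(u/\sigma),\qquad\Xi=E\|u\|^2/\sigma^2,\qquad D=\gamma+\frac{r^2\Xi}n+\min(1,L\Xi).
$$
Then $r\mathcal I\le C\big(\sqrt{\gamma D}+D/n+\sqrt{a/n}\,\big)$.
\end{lemma}
\pf Let $U$ be either of the operators $\tau\Pi_\lambda K$ and $\Pi_\lambda(I-\tau K)$. We have $E''\|\Omega U\xi\|^2\le\ell^{-1}\int\|\Omega U\delta_y\|^2p(y)dy$. The integrand is bounded by $\|\Omega\|_{\rm op}^2\|\Pi_{r_0}\delta_y\|^2\le C$. It also equals $\sum_i(U\Omega^*g_i)^2(y)$ for an orthonormal basis $(g_i)$, so the integral is at most $CL\|\Omega\|_{\rm HS}^2$ by Lemma~\ref{lloc}. With \eqref{Om}, this gives
\begin{equation}\label{noise}
E\|\Omega U\xi\|^2\le\frac Cn\min(1,L\Xi).
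\end{equation}

Let $N=\varepsilon\Omega^*\Omega$, where $\varepsilon\in\mathcal D$ is a constant so small that $\|N\|_{\rm op}\le1$. The error of the estimator \eqref{c2} is
$$(I-N)b+\tau\Pi_\lambda K\xi+N(I-\tau K)\xi .$$
Now $\|(I-N)b\|^2\le\|b\|^2-\varepsilon\|\Omega b\|^2$, and by \eqref{noise} the term $N(I-\tau K)\xi$ increases the mean square of the noise by at most $Cn^{-1}\min(1,L\Xi)$. By the definition of $\gamma$, it follows that $E\|\Omega b\|^2\le CD/n$. Since $\Omega(P''-f)=\Omega(I-\tau K)\xi-\Omega b$ and $\|J\phi\|\le Cr^2\|u\|/\sigma$, we conclude that
$$
E\|\Psi\|^2\le CD/n .
$$

Next, \eqref{lin} and $\gamma\le1$ give $\|\Pi_{r_0}(Kp-p)\|^2\le C/n$. Hence $\|\Pi_{r_0}p\|^2\le Ca$ and $|\la Kp-p,\Omega p\ra|\le C\sqrt{a/n}$. Comparing $f$ with \eqref{c3} and using Lemma~\ref{lid}, we obtain for every $\varepsilon\in\mathcal D$, $\varepsilon\le1$,
$$
\gamma\ge2\varepsilon\Big(\frac{r\mathcal I}3-C\sqrt{a/n}\Big)-C\varepsilon^2D .
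$$
Take $\varepsilon$ within a factor two of $\max(\sqrt{\gamma/D},1/n)$. This is possible because $\gamma\le D$. \epr

\noindent{\sc Proof of Theorem \ref{tgain}.} Write $e_r=\int_{r/2<|t|\le r}|\varphi|^2$ for $r\in\mathcal D$. We first prove that
\begin{align}
&e_r\le Cr^{d-2}\Big(\gamma\min(1,\gamma+Lr^{-d})+\frac1n\Big)&&\text{if }n^{-1/d}\le r\le r_1,\label{A}\\
&\gamma\ge\frac c{na}&&\text{if }a\le c_1,\label{B}
\end{align}
where $c_1>0$ is a small constant. Both are trivial for $\gamma>1$, since $e_r\le Cr^d$ and $na\ge c$. So assume $\gamma\le1$ in their proofs. We use the even convex function $\Phi(x)=\int_0^x\chi(y/\sigma)dy$. It satisfies $\Phi(x)\le x\chi(x/\sigma)$, and $\Phi(x)=x^2/(2\sigma)$ for $|x|\le\sigma$.

\medskip\noindent{\bf Proof of \eqref{A}.} The function $\F[k_r]$ is bounded by $8$, vanishes for $|t|\ge2r$, and is at least $1/16$ for $r/2<|t|\le r$. With $y=\|k_r*p\|^2$, we therefore have
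$$
e_r\le Cy\le C',\qquad\|Eu\|_\infty\le Cr^{d/2}\sqrt y,\qquad E\|u\|^2\le y+Cr^d/n .
$$
If $y\le r^d/n$, there is nothing to prove. Otherwise choose $\sigma\in\mathcal D$ of the order of $r^{d/2}\sqrt y$ with $\sigma\ge\|Eu\|_\infty$. Then $\Xi\le Cr^{-d}$, and by Jensen's inequality
$$
\mathcal I\ge\int\Phi(Eu)=\frac y{2\sigma}\ge cr^{-d/2}\sqrt y .
$$
Since $L\ge1/n$ and $r^d\ge1/n$, we have $D\le C\min(1,\gamma+Lr^{-d})$. Lemma~\ref{lkey} gives $r^{2-d}y\le C(\gamma D+1/n)$, which proves \eqref{A}.

\medskip\noindent{\bf Proof of \eqref{B}.} Take $r=r_1$ and $k=k_{r_1}$. Let $z=(u-u')/2$, where $u'$ is an independent copy of $u$. The Fourier transforms of $k$ and $k^2$ are bounded and supported where $\kappa\ge1/2$. So $\|k*p\|^2$ and $\|k^2*p\|^2$ are at most $Ca$. For $c_1$ small, it follows that
$$
E\int z^2=\frac{\|k\|^2-\|k*p\|^2}{2m}\ge\frac cn,\qquad
E\int z^4\le C\Big(\frac{\|k^2*p\|^2}{m^2}+\frac{\int k^4}{m^3}\Big)\le\frac{Ca}{n^2}.
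$$
By convexity, $E\Phi(u)\ge E\Phi(z)\ge(2\sigma)^{-1}E(z^2-z^4/\sigma^2)$. Choose $\sigma\in\mathcal D$ such that $\sigma^2$ is within a factor four of a large constant multiple of $a/n$. Then $\mathcal I\ge c/\sqrt{na}$, while $\Xi\le Cn$ and $D\le C$. Lemma~\ref{lkey} and $a\ge c/n$ give
$$\frac1{\sqrt{na}}\le C\Big(\sqrt\gamma+\frac a{\sqrt{na}}\Big).$$
This implies \eqref{B} when $c_1$ is small enough.

\medskip\noindent{\bf Lower bound on $\gamma$.} Let $r_*=n^{-1/(2s+d-2)}$, so that $r_*^{2s}=\psi_n$ and $nr_*^{d-2}=r_*^{-2s}$. We split $\int\kappa^2|\varphi|^2$ into dyadic annuli. The regions $|t|\le n^{-1/d}$ and $|t|>\lambda$ contribute at most $C/n$. By \eqref{A} and $d\ge3$, the annuli with $r\le r_*$ contribute at most $C(\gamma r_*^{d-2}+1/n)$. By \eqref{lin},
$$
ne_r\le C(\gamma r^{-2s}+r^{d-s})\quad(r_*<r\le1),\qquad ne_r\le C(\gamma+r^d)\quad(1<r\le\lambda).
$$
On the last annuli $\kappa^2\le Ce^{-cr}$. Summing and using \eqref{a}, we get
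\begin{equation}\label{na}
na\le C\big(\gamma r_*^{-2s}+r_*^{-s}\big).
\end{equation}
If $\gamma\le r_*^s$, then $na\le Cr_*^{-s}\le C\sqrt n$. In that case $a\le c_1$ for $n$ large, and \eqref{B} gives $\gamma\ge cr_*^s$. Thus, in all cases,
\begin{equation}\label{gam}
\gamma\ge cr_*^s=cn^{-1/2+\delta_0},\qquad\delta_0=\frac{d-2}{2(2s+d-2)}>0 .
\end{equation}
Now \eqref{na} becomes $na\le C\gamma/\psi_n$, which is the first assertion.

\medskip\noindent{\bf Upper bound on $L$.} Let $\delta=\delta_0/(s+2)$ and $\rho=n^{-\delta}$. By Lemma~\ref{lloc} and the Cauchy--Schwarz inequality,
$$
L\le\frac Cn+C\sum_{n^{-1/d}\le r\le\rho}r^{d/2}\sqrt{e_r}
+C\lambda^{d/2}\Big(\int_{\rho/2<|t|\le\lambda}|\varphi|^2\Big)^{1/2}.
$$
By \eqref{A}, $r^{d/2}\sqrt{e_r}\le C(r^{d-1}\gamma+r^{d/2-1}\sqrt{\gamma L}+r^{d-1}n^{-1/2})$. By \eqref{lin}, the last integral is at most $C\rho^{-2s}(\gamma+\lambda^d)/n$. Since $d\ge3$,
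$$
L\le C\Big(\rho\gamma+\sqrt{\rho\gamma L}+\lambda^d\rho^{-s}(1+\gamma)n^{-1/2}\Big).
$$
By \eqref{gam}, $(1+\gamma)n^{-1/2}\le Cn^{-\delta_0}\gamma=C\rho^{s+2}\gamma$. Hence $L\le C(\rho\gamma+\sqrt{\rho\gamma L})$, and so $L\le C\rho\gamma$. \epr

\section{Domination of the kernel oracle}\label{s4}

Let $\cH_n^0$ be a minimal net of $\cH_n$ with mesh $n^{-4-\log n}$ in the operator norm. It has at most $e^{C(\log n)^2}$ elements. For each $H\in\cH_n^0$, construct the list $\mathcal C$ from the observations $H^{-1}X_i$, and map its members back by $g\mapsto|\det H|^{-1}g(H^{-1}\cdot)$. We obtain affine estimators with band $S_H$ and with the same constant $C_0$. Define $\tilde p_n$ as the affine aggregate of all these estimators.

\begin{theorem}\label{tmain}
Let $d\ge3$ and let $K$ satisfy Assumption (K). There exist $c>0$ and $n_0$, depending only on $K$, such that for all $n\ge n_0$, $p\in\cP$ and $H\in\cH_n$,
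$$
R_n(\tilde p_n,p)\le R_n(\hat p_H,p)-c\,n^{-\frac{2s}{2s+d-2}}\,E\|\hat p_H\|^2 .
$$
\end{theorem}
\pf Let first $H\in\cH_n^0$. Apply Section~\ref{s3} to the density of $H^{-1}X_1$. The map back multiplies the risks, $a$ and $\Delta_I$ by the same factor $|\det H|^{-1}$, so we may write the argument for $H=I$. By \eqref{mise},
$$R_n(f,p)\le R_n(\hat p_I,p)+C\int_{|t|>\lambda}\kappa\le R_n(\hat p_I,p)+Cn^{-3}a .$$
Also $\Delta_I\le\lambda^dL/n$. We use Theorem~\ref{tagg} for the best member of $\mathcal C$, and then Theorem~\ref{tgain}. For $n$ large,
\begin{align*}
R_n(\tilde p_n,p)&\le R_n(f,p)-\frac\gamma n\big(1-C(\log n)^{12}\lambda^dn^{-\delta}\big)\\
&\le R_n(f,p)-\frac\gamma{2n}\le R_n(\hat p_I,p)-c\,\psi_na .
\end{align*}
For a general $H\in\cH_n$, take $H'\in\cH_n^0$ with $\|H^{-1}H'-I\|_{\rm op}\le n^{-4}$. By \eqref{mise} and $|\varphi|\le1$, replacing $H$ by $H'$ changes $R_n(\hat p_H,p)$ and $a_n(H,p)$ by at most
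$$
C\int\big|\kappa(H^Tt)-\kappa(H'^Tt)\big|dt\le\frac{Cn^{-4}}{|\det H|}\le Cn^{-3}a_n(H,p).
$$
This is negligible compared with $\psi_na_n(H,p)$. \epr

For a fixed density, the restriction to $\cH_n$ disappears as $n$ grows.

\begin{corollary}\label{cstone}
Under the assumptions of Theorem~\ref{tmain}, for every $p\in\cP$ there is $n_1(p)$ such that
$$
R_n(\tilde p_n,p)\le\inf_HR_n(\hat p_H,p)-c\,\psi_n\|p\|^2,\qquad n\ge n_1(p),
$$
where the infimum is over all invertible matrices.
\end{corollary}
\pf The infimum tends to zero, so it suffices to consider $H$ with $R_n(\hat p_H,p)\le\|p\|^2/4$. For such $H$ we have $a_n(H,p)\ge\|E\hat p_H\|^2\ge\|p\|^2/4$.

If $\|H_j\|_{\rm op}\to\infty$, then $\kappa(H_j^Tt)\to0$ for almost all $t$ along a subsequence on which $H_j/\|H_j\|_{\rm op}$ converges. Along it $\|E\hat p_{H_j}\|\to0$. Hence our matrices satisfy $\|H\|_{\rm op}\le C(p)$. The variance term in the risk gives $|\det H|\ge c(p)/n$. So $H\in\cH_n$ for $n\ge n_1(p)$, and Theorem~\ref{tmain} applies. \epr

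The aggregate is defined in every dimension. Using Theorem~\ref{tagg} only for the uncorrected estimators, together with $L_H\le\|p\|_\infty$, we get for all $d\ge1$, $H\in\cH_n$ and $n$ large
\begin{equation}\label{anyd}
R_n(\tilde p_n,p)\le R_n(\hat p_H,p)+\frac{C(\log n)^{12+2d}}n\big(\|p\|_\infty+a_n(H,p)\big).
\end{equation}
The next section shows that for $d=1$ a positive remainder cannot be avoided.

\section{Lower bounds and the optimal rate}\label{s5}

We measure what can be achieved against the kernel oracle by the minimax excess risk
$$
\mathcal E_n=\inf_{T_n}\ \sup_{p\in\cP}\ \sup_{H\in\cH_n}\frac{R_n(T_n,p)-R_n(\hat p_H,p)}{a_n(H,p)},
$$
where the infimum is over all estimators. To bound it from below we construct a prior for which $\hat p_h$ is almost the Bayes estimator. Its spectral density is obtained by inverting the formula of Watson and Leadbetter (1963) for the optimal kernel. The integration by parts below is the one behind the van Trees inequality [Gill and Levit (1995)].

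Let $h=h_n\to0$. In this section $K_h$ is the operator with multiplier $\kappa_h=\kappa(h\,\cdot)$, and
$$
v=\frac1{nh^d},\qquad\mu=1-\kappa_h+h^s,\qquad\nu(dt)=\frac{\kappa_h(t)}{4n\mu(t)}\,\frac{dt}{(2\pi)^d},\qquad\eta=\nu(\R^d).
$$
Let $G$ be the centered stationary Gaussian field with spectral measure $\nu$. It has smooth paths and variance $\eta$. Fourier multipliers act on $G$ through its spectral representation. Fix an even function $\rho\in C_c^\infty(\R^d)$ with $\|\rho\|=1$, $\F[\rho]\ge0$ and $\F[\rho](0)>0$. Fix also $\zeta\in C_c^\infty(\R^d)$ equal to one on the support of $\rho$. The prior is the law of
\begin{equation}\label{prior}
p=q^2/Z,\qquad q=\rho+\zeta G,\qquad Z=\|q\|^2 .
\end{equation}
These densities are smooth and are supported in a fixed compact set. We denote by $\bE$ the expectation over $G$ and the sample. We will use that, for a Hilbert space valued polynomial of degree at most two in Gaussian variables, all $L_k$ norms with $1\le k<\infty$ are equivalent, with constants depending only on $k$ [de la Pe\~na and Gin\'e (1999), Section 3.2].

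\begin{lemma}\label{lbayes}
Assume that $\eta\le n^{-c}$ and that $n$ is large. There is a random function $U$ with
$$\bE\|U\|^2\le C(h^{2s}+vh^2+v\eta)$$
such that every estimator $T_n$ with finite Bayes risk satisfies
\begin{equation}\label{bayes}
\bE\|T_n-p\|^2-\bE\|\hat p_h-p\|^2=\bE\|T_n-\hat p_h\|^2+2\,\bE\la T_n-\hat p_h,U\ra\ge-\bE\|U\|^2 .
\end{equation}
Moreover, $\bE\|p\|^2\le C$ and
\begin{equation}\label{lp}
\bE\|(I-K_h)(\rho G)\|^2\le Cv,\qquad\bE\|(I-K_h)(p-2\rho G)\|^2\le C(h^{2s}+v\eta).
\end{equation}
\end{lemma}
\pf {\bf Moments of $Z$.} Since $|Z-1|\le2\|\zeta G\|+\|\zeta G\|^2$, we have $\bE|Z-1|^k\le C_k\eta^{k/2}$ for every integer $k$. In particular, the probability that $Z<1/2$ decreases faster than any power of $n$. Take $4k+1$ fixed orthonormal smooth functions supported in $\{\zeta=1\}$. The coefficients of $q$ in these functions form a Gaussian vector. Its covariance matrix is at least $(c/n)I$, because $\nu$ has density at least $c/n$ for $|t|\le c/h$. As $Z$ dominates the squared norm of this vector, $\bE Z^{-2k}$ is bounded by a power of $n$. The Cauchy--Schwarz inequality now gives $\bE Z^{-k}\le C_k$. It follows that $\bE\|p\|^2\le C$.

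\medskip\noindent{\bf Integration by parts.} Let $G_1=(I-K_h+h^s)G$, and define
$$
\Sigma=\rho\,K_h\Big[\frac\zeta q\,(P_n-p)\Big]-2\rho G_1,\qquad U=\hat p_h-p-\Sigma .
$$
Fix $g\in C_c^\infty(\R^d)$ and put $g_1=K_h(\rho g)$. The covariance of $G(x)$ with the Gaussian variable $4n\la G_1,\rho g\ra$ is $g_1(x)$. Let $\Phi$ be a bounded function of the sample. The derivative of $E\Phi$ with respect to $G$ in the direction $g_1$ is $2nE[\Phi\,\la\zeta g_1/q,P_n-p\ra]$, which is bounded by a multiple of $Z^{-1/2}$. Gaussian integration by parts gives
$$
4n\,\bE\big[\Phi\,\la G_1,\rho g\ra\big]=2n\,\bE\big[\Phi\,\la\zeta g_1/q,P_n-p\ra\big],
$$
that is, $\bE[\Phi\la\Sigma,g\ra]=0$. Once we know that $\bE\|U\|^2<\infty$, this means that $\Sigma$ has mean zero given the sample, and \eqref{bayes} follows.

\medskip\noindent{\bf Bound on $U$.} Write $U=U_1-U_2$ with $U_2=(I-K_h)p-2\rho G_1$. Given $G$, $U_1(x)$ is the centered empirical mean of
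$$h^{-d}K\Big(\frac{x-X_i}h\Big)\Big(1-\frac{\rho(x)\zeta(X_i)}{q(X_i)}\Big).$$
Since $q=\zeta(\rho+G)$ and $\int|z|^2K^2(z)dz=(2\pi)^{-d}\int|\nabla\kappa|^2<\infty$,
\begin{align*}
\bE\|U_1\|^2&\le\bE\,\frac1{nZh^{2d}}\iint K^2\Big(\frac{x-y}h\Big)\zeta^2(y)\big(\rho(y)-\rho(x)+G(y)\big)^2dx\,dy\\
&\le Cv(h^2+\eta).
\end{align*}

We turn to $U_2$. The function $\mu$ is of the order of $\min(1,|ht|^s)+h^s$, so $\mu(t+t')\le C(\mu(t)+\mu(t'))$. For a stationary field $Y$ with spectral measure $\nu_Y$ and a fixed $g\in C_c^\infty(\R^d)$, this yields
\begin{equation}\label{spec}
\bE\|(I-K_h)(gY)\|^2=\iint\big(1-\kappa_h(t+t')\big)^2|\F[g](t')|^2\frac{dt'}{(2\pi)^d}\,\nu_Y(dt)\le C\int\mu\,d\nu_Y .
\end{equation}
For $Y=G$ the right-hand side is at most $Cv$, which proves the first bound in \eqref{lp}. For $Y=G^2$ we have $\nu_Y=\eta^2\delta_0+2\nu*\nu$. Since $h^s\eta\le\int\mu\,d\nu$, the right-hand side is then at most $Cv\eta$. Also $\|(I-K_h)\rho^2\|^2\le Ch^{2s}$. The second bound in \eqref{lp} now follows from H\"older's inequality, the moment bounds above and the identity
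$$
p-2\rho G=Z^{-1}\big(\rho^2+\zeta^2G^2+2(1-Z)\rho G\big).
$$
Finally,
$$U_2=(I-K_h)(p-2\rho G)-2\big(K_h(\rho G)-\rho K_hG\big)-2h^s\rho G .$$
The last term has mean square at most $Ch^{2s}$. The mean square of $K_h(\rho G)-\rho K_hG$ is the double integral in \eqref{spec} for $g=\rho$ and $Y=G$, with the first factor replaced by
$$
\big(\kappa_h(t+t')-\kappa_h(t)\big)^2\le Ch^2|t'|^2\big(\mu(t)+\mu(t')\big).
$$
Here we used the gradient bound in Assumption (K) and $2s-2\ge s$. This mean square is therefore at most $Ch^2v$. \epr

\begin{theorem}\label{tlow3}
Let $d\ge3$ and $h=n^{-1/(2s+d-2)}$. For $n$ large and any estimator $T_n$, there is a smooth compactly supported density $p$ such that
$$
R_n(T_n,p)\ge R_n(\hat p_h,p)-C\psi_n\,a_n(hI,p).
$$
\end{theorem}
\pf Here $vh^2=h^{2s}=\psi_n$. Since $\mu(t)\ge ch^{s-2}\min(1,|ht|^2)$ and $d\ge3$,
$$
\eta\le Cvh^{2-s}\int\frac{\kappa(t)\,dt}{\min(1,|t|^2)}\le Ch^s\le Ch^2 .
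$$
By Lemma~\ref{lbayes}, some density \eqref{prior} satisfies $R_n(T_n,p)\ge R_n(\hat p_h,p)-C\psi_n$. As $p$ is supported in a fixed compact set, $|\varphi|\ge1/2$ on a fixed ball. Hence $a_n(hI,p)\ge c$. \epr

In dimension one, $\hat p_h$ can be made Bayes up to $o(1/n)$. The oracle gains $c/n$ over it by adjusting the bandwidth to the realization of $G$.

\begin{theorem}\label{tlow1}
Let $d=1$. For $n$ large and any estimator $T_n$, there are a smooth compactly supported density $p$ and a bandwidth $h\in[n^{-1/2},1]$ such that
$$
R_n(T_n,p)\ge R_n(\hat p_h,p)+c\,\|p\|^2/n .
$$
\end{theorem}
\pf Use the prior \eqref{prior} with $h=n^{-2/(3s+1)}$. Then $\eta\le C/(nh^s)$, $v\eta\le Ch^{2s}=o(1/n)$ and $vh^2=h/n$. So $\bE\|U\|^2$ and the second quantity in \eqref{lp} are $o(1/n)$. Let $\varepsilon=c_*\sqrt h$ with a small constant $c_*$, and put
$$h'=he^\varepsilon,\qquad D(p)=R_n(\hat p_{h'},p)-R_n(\hat p_h,p).$$
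Assumption (K) gives
$$0\le\kappa_h-\kappa_{h'}\le C\varepsilon|ht|^se^{-c|ht|}\le C\varepsilon(1-\kappa_h).$$
By \eqref{lp}, $\bE\|\hat p_{h'}-\hat p_h\|^2\le C\varepsilon^2v=Cc_*^2/n$. The identity in \eqref{bayes}, applied to $\hat p_{h'}$, yields
\begin{equation}\label{ED}
\bE D\le Cc_*^2/n+o(1/n).
\end{equation}

We now bound $\bE|D|$ from below. Let
$$W=(1-\kappa_{h'})^2-(1-\kappa_h)^2,\qquad Y=\F[\rho G],\qquad Q=\frac2\pi\int W|Y|^2 .$$
We have $0\le W\le C\varepsilon(1-\kappa_h)^2$. By \eqref{mise}, $D$ is the sum of $(2\pi)^{-1}\int W|\varphi|^2$, a non-random number $D_0$, and a term bounded by $C\varepsilon\|p\|^2/n$. Hence \eqref{lp} and the Cauchy--Schwarz inequality give
$$\bE|D-D_0-Q|\le\varepsilon\sqrt v\,o(n^{-1/2})+C\varepsilon/n=o(1/n).$$

Choose $t_0>0$ with $\kappa(2t_0)\ge1/2$. By the formula for Gaussian fourth moments, the covariance of $|Y(t)|^2$ and $|Y(t')|^2$ is at least the square of
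$$\bE\,Y(t)\overline{Y(t')}=\int\F[\rho](t-y)\,\F[\rho](t'-y)\,\nu(dy).$$
This integral is at least $c/n$ when $t,t'\in[0,t_0/h]$ and $|t-t'|$ is below a small constant. Split $[0,t_0/h]$ into at most $C/h$ intervals of that length. Since $W\ge0$, the Cauchy--Schwarz inequality gives
$$
{\rm Var}\,Q\ge\frac{ch}{n^2}\Big(\int_0^{t_0/h}W\Big)^2 .
$$
The function $F=(1-\kappa)^2$ is continuous and nondecreasing on $[0,\infty)$, with $F(0)<F(t_0)$. Therefore
$$
h\int_0^{t_0/h}W=\int_0^{t_0}\big(F(e^\varepsilon t)-F(t)\big)dt=\varepsilon\Big(t_0F(t_0)-\int_0^{t_0}F\Big)+o(\varepsilon)\ge c\varepsilon .
$$
Thus ${\rm Var}\,Q\ge cc_*^2/n^2$. By the equivalence of moments, $\bE|D_0+Q|\ge cc_*/n$. Together with \eqref{ED}, this gives, for $c_*$ small enough,
$$
\bE\min(D,0)=\tfrac12\big(\bE D-\bE|D|\big)\le-c/n .
$$
Combining this with \eqref{bayes} and $\bE\|p\|^2\le C$, we obtain
$$
\bE\Big[R_n(T_n,p)-\min\big\{R_n(\hat p_h,p),R_n(\hat p_{h'},p)\big\}\Big]\ge\frac cn\,\bE\|p\|^2 .
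$$
So the assertion holds for some density \eqref{prior} and one of the bandwidths $h,h'$. \epr

For the densities and bandwidths in the last proof, $a_n(h,p)\le C\|p\|^2$. We can therefore summarize Theorems~\ref{tmain}, \ref{tlow3} and~\ref{tlow1} as follows.

\begin{corollary}
Let $K$ satisfy Assumption (K). For $n$ large,
$$
-C\,n^{-\frac{2s}{2s+d-2}}\le\mathcal E_n\le-c\,n^{-\frac{2s}{2s+d-2}}\quad\text{if }d\ge3,
\qquad\qquad\mathcal E_n\ge\frac cn\quad\text{if }d=1 .
$$
In particular, Problem (D) has a solution for $d\ge3$ and has none for $d=1$.
\end{corollary}

For $d=2$, Lemma~\ref{lbayes} with $h=n^{-1/(2s)}$, where $\eta\le Ch^s\log n$, gives $\mathcal E_n\ge-C(\log n)/n$. By \eqref{anyd}, the loss to the oracle on bounded densities is also at most $1/n$ up to logarithms. In this case the gain and the price of aggregation have the same order up to logarithms, and the sign of $\mathcal E_n$ remains open.

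\begin{thebibliography}{99}\small
\bibitem{} Abramson, I.S. (1982). On bandwidth variation in kernel estimates -- a square root law. {\it Ann. Statist.} {\bf10}, 1217--1223.
\bibitem{} Bellec, P.C. (2017). Optimal exponential bounds for aggregation of density estimators. {\it Bernoulli} {\bf23}, 219--248.
\bibitem{} Bellec, P.C. (2018). Optimal bounds for aggregation of affine estimators. {\it Ann. Statist.} {\bf46}, 30--59.
\bibitem{} Brown, L.D. and Farrell, R.H. (1985). All admissible linear estimators of a multivariate Poisson mean. {\it Ann. Statist.} {\bf13}, 282--294.
\bibitem{} Chernova, O., Lavancier, F. and Rochet, P. (2018). Averaging of density kernel estimators. arXiv:1802.09370.
\bibitem{} Cline, D.B.H. (1988). Admissible kernel estimators of a multivariate density. {\it Ann. Statist.} {\bf16}, 1421--1427.
\bibitem{} Cohen, A. (1966). All admissible linear estimates of the mean vector. {\it Ann. Math. Statist.} {\bf37}, 458--463.
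\bibitem{} Dai, D., Rigollet, P. and Zhang, T. (2012). Deviation optimal learning using greedy $Q$-aggregation. {\it Ann. Statist.} {\bf40}, 1878--1905.
\bibitem{} de la Pe\~na, V.H. and Gin\'e, E. (1999). {\it Decoupling: From Dependence to Independence.} Springer.
\bibitem{} Dytso, A., Fau\ss, M. and Poor, H.V. (2020). The vector Poisson channel: on the linearity of the conditional mean estimator. arXiv:2003.08967.
\bibitem{} Gill, R.D. and Levit, B.Y. (1995). Applications of the van Trees inequality: a Bayesian Cram\'er--Rao bound. {\it Bernoulli} {\bf1}, 59--79.
\bibitem{} Gin\'e, E., Lata\l a, R. and Zinn, J. (2000). Exponential and moment inequalities for $U$-statistics. In {\it High Dimensional Probability II}, 13--38. Birkh\"auser.
\bibitem{} Gin\'e, E. and Nickl, R. (2016). {\it Mathematical Foundations of Infinite-Dimensional Statistical Models.} Cambridge University Press.
\bibitem{} Glad, I.K., Hjort, N.L. and Ushakov, N.G. (2003). Correction of density estimators that are not densities. {\it Scand. J. Statist.} {\bf30}, 415--427.
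\bibitem{} Goldenshluger, A. and Lepski, O. (2011). Bandwidth selection in kernel density estimation: oracle inequalities and adaptive minimax optimality. {\it Ann. Statist.} {\bf39}, 1608--1632.
\bibitem{} Lacour, C., Massart, P. and Rivoirard, V. (2017). Estimator selection: a new method with applications to kernel density estimation. {\it Sankhy\=a A} {\bf79}, 298--335.
\bibitem{} Lerasle, M., Magalh\~aes, N. and Reynaud-Bouret, P. (2016). Optimal kernel selection for density estimation. In {\it High Dimensional Probability VII}. Birkh\"auser. arXiv:1511.02112.
\bibitem{} Maillard, G. (2020). {\it Hold-out and Aggregated Hold-out.} PhD thesis, Universit\'e Paris-Saclay.
\bibitem{} Rigollet, P. (2006). Adaptive density estimation using the blockwise Stein method. {\it Bernoulli} {\bf12}, 351--370.
\bibitem{} Rigollet, P. (2012). Kullback--Leibler aggregation and misspecified generalized linear models. {\it Ann. Statist.} {\bf40}, 639--665.
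\bibitem{} Rigollet, P. and Tsybakov, A.B. (2007). Linear and convex aggregation of density estimators. {\it Math. Methods Statist.} {\bf16}, 260--280. arXiv:math/0605292.
\bibitem{} Stein, C. (1956). Inadmissibility of the usual estimator for the mean of a multivariate normal distribution. {\it Proc. Third Berkeley Symp.} {\bf1}, 197--206.
\bibitem{} Stone, C.J. (1984). An asymptotically optimal window selection rule for kernel density estimates. {\it Ann. Statist.} {\bf12}, 1285--1297.
\bibitem{} Watson, G.S. and Leadbetter, M.R. (1963). On the estimation of the probability density, I. {\it Ann. Math. Statist.} {\bf34}, 480--491.
\end{thebibliography}
\end{document}
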